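# Averaging enlargements of monotone sets: the compact manifold of an $\mathbb H^{p,q}$-convex cocompact group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burachik and Svaiter studied convex combinations of enlargements of a monotone operator. We regard enlargements as convex cones in a space with an indefinite form, and define combinations that commute with the whole orthogonal group. With them we prove that every $\mathbb H^{p,q}$-convex cocompact representation of a non-elementary hyperbolic group, whatever its cohomological dimension, preserves an acausal closed $p$-disc whose boundary contains the limit set.

When the group is torsion-free, the complement of the limit set in this disc covers a compact aspherical topological $p$-manifold, possibly with boundary. Up to homeomorphism, this manifold is independent of the disc and constant along paths of Anosov representations. We use it to describe the quotients of the Guichard–Wienhard domains of these representations.

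**keywords:** monotone operators, additive enlargements, self-dual cones, Anosov representations, pseudo-hyperbolic space.

**Mathematics Subject Classification (2020):** 47H05, 22E40, 20F67, 53C50.

## 1 Introduction and motivation

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be a monotone operator. An enlargement of $T$ assigns a set $E(\varepsilon,x)\supseteq T(x)$ to each $\varepsilon\ge0$ and each $x$, the model being the $\varepsilon$-subdifferential. It is *additive* if

$$\langle v-v',x-x'\rangle+\varepsilon+\varepsilon'\ge0\qquad\text{for all } v\in E(\varepsilon,x),\ v'\in E(\varepsilon',x').\tag{1}$$

Svaiter [26] introduced a family of enlargements, together with a sum $\oplus$ and a scalar multiplication $\odot$. Burachik and Svaiter [9] showed that this family and its additive subfamily are convex for these operations, and translated the operations into operations on convex functions.

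The left side of (1) is the restriction of a symmetric bilinear form of signature $(n+1,n+1)$. Monotonicity therefore has a large group of symmetries. The operations of [9] do not commute with this group, because they treat $x$ and $v$ differently. We remove this defect, in every signature, and apply the new operations to a class of monotone sets with many symmetries: the limit sets of convex cocompact groups.

A torsion-free convex cocompact group of isometries of hyperbolic $p$-space acts on the closed $p$-ball. Removing the limit set and taking the quotient gives a compact manifold, the *Kleinian manifold* of the group. Danciger, Guéritaud and Kassel [13, 14] extended convex cocompactness to the pseudo-hyperbolic space $\mathbb H^{p,q}$. Their class contains, up to the sign of the form, every projective Anosov representation of a one-ended hyperbolic group into $\mathrm{PO}(p,q+1)$.

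In this setting the limit set is the graph of a distance-decreasing map from a closed subset of $\mathbb S^{p-1}$ to $\mathbb S^q$. This is the spherical form of Minty's description of a monotone set [21]. However, no invariant $p$-ball is given, and so there is no obvious Kleinian manifold.

The case in which the limit set is a whole $(p-1)$-sphere corresponds to maximal monotonicity, and it is well understood. Collier, Tholozan and Toulisse [12] for $p=2$, and Seppi, Smith and Toulisse [24] in general, found an invariant maximal spacelike $p$-submanifold with compact quotient; see also Beyrer and Kassel [5]. This case forces the virtual cohomological dimension of the group to be $p$.

In all other cases the limit set must first be extended equivariantly. For $q=1$ one can use the largest or the smallest Lipschitz extension, as in Barbot's work [3], but these need not be strictly distance-decreasing. For $q\ge2$ there is no such order. Equivariant extension theorems were proved by Guéritaud and Kassel [18] for maps between real hyperbolic spaces, and by Cavagnari, Savaré and Sodini [11] for monotone operators invariant under a group of isometries. To our knowledge, no published theorem covers general $\mathbb H^{p,q}$-convex cocompact groups.

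Let $\rho$ be an $\mathbb H^{p,q}$-convex cocompact representation of a non-elementary hyperbolic group $\Gamma$, with limit set $\Lambda$. We prove that $\rho$ preserves an acausal closed $p$-disc $D$ with $\Lambda\subset\partial D$, and that $\Gamma$ acts properly discontinuously and cocompactly on $D\setminus\Lambda$ (Theorem 5.2). If $\Gamma$ is torsion-free, then

$$N_\rho=(D\setminus\Lambda)/\Gamma$$

is a compact aspherical topological $p$-manifold, possibly with boundary. In that case we also prove that the action on $D$, up to topological conjugacy, does not depend on $D$ and does not change along paths of Anosov representations (Theorem 6.1). This second result uses the analogue for cones of the convexity property found in [9]. We make no claim about smoothness of $D$ up to its boundary.

For torsion-free groups these results have several consequences.

- The quotient of the Guichard–Wienhard domain of $\rho$ is a Stiefel bundle over $\partial N_\rho$ if $q<p$. If $q\ge p$, it maps onto $N_\rho$ and is a Stiefel bundle over the interior and over the boundary separately.
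- The interior of $N_\rho$ is the quotient of a complete maximal submanifold. Here we use the main theorem of [24].
- Every non-elementary projective Anosov subgroup of $\mathrm{PO}(p,p')$, with $p\ge p'$, is the fundamental group of a compact aspherical $p$-manifold, possibly with boundary.
- Convex cocompact representations into $\mathrm{PO}(p,1)$ with non-homeomorphic Kleinian manifolds cannot be joined by projective Anosov representations in any $\mathrm{PO}(p,q+1)$.

Section 2 contains the preliminaries on cones, and Section 3 those on convex cocompact representations. The operations are studied in Section 4. Existence of the disc is proved in Section 5 and uniqueness in Section 6. Section 7 gives the applications.

## 2 Basic definitions and preliminary results on cones

Fix integers $p\ge1$ and $q\ge0$. On $V=\mathbb R^p\times\mathbb R^{q+1}$ consider the form

$$B((x,y),(x',y'))=\langle y,y'\rangle-\langle x,x'\rangle .$$

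We write $|\cdot|$ for the Euclidean norm and the associated operator norm, while $\perp$ refers to $B$. The isometry group of $B$ is $\mathrm O(V)$, and $\mathrm{PO}(V)=\mathrm{PO}(p,q+1)$. A vector $z$ is *null* if $B(z,z)=0$. The space $\mathbb H^{p,q}$ consists of the lines on which $B$ is positive. Our sign is opposite to that of [13, 24].

**Definition 2.1** A *cone* is a closed convex cone. Its *dual* is
$$C^*=\{r\mid B(r,c)\ge0\ \text{ for all } c\in C\}.$$
A set $A$ is *additive* if $B\ge0$ on $A\times A$. A cone is *solid* if it has nonempty interior, and *self-dual* if $C=C^*$.

We have $C^{**}=C$. If the closed ball of radius $\varepsilon$ about $c$ lies in $C$, then

$$B(c,r)\ge\varepsilon|r|\qquad\text{for all } r\in C^*.\tag{2}$$

In particular, the dual of a solid cone contains no line. Conversely, $c\in\operatorname{int}C$ whenever $B(c,\cdot)>0$ on $C^*\setminus\{0\}$.

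Convergence of cones is meant in the sense of Painlevé–Kuratowski. If $C_j\to C$, then $C_j^*\to C^*$, and every compact subset of $\operatorname{int}C$ lies in $C_j$ for large $j$ [23, Corollary 11.35 and Proposition 4.15].

### 2.1 Enlargements as cones

When $p=q+1=n+1$, there are coordinates $(\alpha,x,v,\beta)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R$ in which $B$ becomes
$$\alpha\beta'+\alpha'\beta-\langle v,x'\rangle-\langle v',x\rangle .$$
Put $\iota(x,v,\varepsilon)=(1,x,v,\varepsilon+\langle v,x\rangle)$. Then $B(\iota(x,v,\varepsilon),\iota(x',v',\varepsilon'))$ is the left side of (1).

If $E$ is a closed enlargement in Svaiter's family, then $\iota$ maps its graph onto a closed convex set [9, Theorem 3.2]. This set generates a cone $C(E)$, which is additive exactly when $E$ is. Self-dual cones play the role of autoconjugate representative functions.

### 2.2 Spheres and discs

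Let $\Sigma_V=\{(x,y)\in V\mid |x|\le1=|y|\}$. Every ray on which $B$ is nonnegative meets $\Sigma_V$ exactly once. If $g\in\mathrm O(V)$, $z\neq0$ and $B(z,z)\ge0$, we write $g\cdot z$ for the point of $\Sigma_V$ on the ray of $gz$.

**Definition 2.2** A *sphere* is an additive set of the form $S=\{(x,u(x))\mid |x|=1\}\subset\Sigma_V$. A *disc* is a set $D=\{(x,u(x))\mid |x|\le1\}\subset\Sigma_V$ such that

$$B(z,z')\ge\sqrt{B(z,z)B(z',z')}\tag{3}$$

for all $z,z'\in D$. Its *boundary* $\partial D$ is the sphere on which $|x|=1$. A sphere or disc is *strict*, or *acausal*, if (3) holds strictly for all distinct points. A family of spheres or discs is *continuous* if the maps $u$ vary continuously in the uniform norm.

For null points of $\Sigma_V$ we have $2B((x,y),(x',y'))=|x-x'|^2-|y-y'|^2$. So spheres are the graphs of 1-Lipschitz maps $\mathbb S^{p-1}\to\mathbb S^q$. The next lemma is a version for cones of the maximality theorems of [21] and [8].

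**Lemma 2.3** *If $K$ is self-dual, the set $S(K)$ of null points of $K\cap\Sigma_V$ is a sphere. It is the only sphere contained in $K$.*

**Proof.** Let $J(x,y)=(x,-y)$. The Euclidean polar of $K$ is $JK^*=JK$. Given a unit vector $x$, Moreau's decomposition writes $(2x,0)=k+k'$ in a unique way with $k\in K$, $k'\in JK$ and $\langle k,k'\rangle=0$. Applying $J$ gives another such decomposition, so $k'=Jk$. Hence $k=(x,y)$ for some $y$, and $\langle k,Jk\rangle=0$ gives $|y|=1$.

If $(x,y')$ is another point of $S(K)$, then $\langle y,y'\rangle\ge1$, so $y=y'$. $\square$

To obtain discs we add one dimension. Let $W=V\times\mathbb R$, with the form
$$B((z,t),(z',t'))=B(z,z')-tt'.$$
This is a space of the same kind, with $p+1$ in place of $p$. We identify $V$ with $V\times\{0\}$, let $\mathrm O(V)$ act trivially on the last factor, and put $\tau(z,t)=(z,-t)$. The formula

$$\widehat D=\bigl\{\bigl(z,\pm\sqrt{B(z,z)}\bigr)\bigm| z\in D\bigr\}\tag{4}$$

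gives an $\mathrm O(V)$-equivariant bijection between discs in $V$ and $\tau$-invariant spheres in $W$. Strict spheres give strict discs, and continuous families of spheres give continuous families of discs. In particular, every disc projects homeomorphically onto the closed unit ball of $\mathbb R^p$.

## 3 Convex cocompact representations

From now on $\Gamma$ is a non-elementary hyperbolic group. Its boundary $\partial\Gamma$ is compact and has no isolated points; we fix a metric $d$ on it. We use two standard properties (see [7]).

**(H1)** Every sequence of distinct elements of $\Gamma$ has a subsequence with $\gamma_n\to a\in\partial\Gamma$ and $\gamma_n^{-1}\to b\in\partial\Gamma$. The maps $\gamma_n$ then converge to $a$ locally uniformly on $\partial\Gamma\setminus\{b\}$.

**(H2)** There is $d_0>0$ such that every triple of distinct points of $\partial\Gamma$ has a translate whose points are at mutual distance at least $d_0$.

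A representation $\rho:\Gamma\to\mathrm{PO}(V)$ is *projective Anosov*, or simply *Anosov*, if the ratio of the two largest singular values of $\rho(\gamma)$ grows at least exponentially in the word length of $\gamma$. We recall the basic facts for a continuous path $(\rho_s)_{s\in[0,1]}$ of Anosov representations [19, 17, 6]. A single representation is treated as a constant path, and the index $s$ is then omitted.

**(A1)** There are equivariant maps $\xi_s$ from $\partial\Gamma$ to the null lines of $V$, jointly continuous in $(s,a)$, such that $\xi_s(a)$ and $\xi_s(b)$ are not orthogonal when $a\ne b$.

**(A2)** Suppose $s_n\to s$, $\gamma_n\to a$ and $\gamma_n^{-1}\to b$. If $g_n\in\mathrm O(V)$ represents $\rho_{s_n}(\gamma_n)$, then $|g_n|\to\infty$, and every accumulation point of $g_n/|g_n|$ has image $\xi_s(a)$ and kernel $\xi_s(b)^\perp$.

The uniformity in $s$ holds because the constants in the exponential gap are locally uniform in the representation. By the estimates of [6, Appendix A], the most expanded image line of $\rho_s(\gamma)$ is then close to that of the $k$-th prefix of a geodesic word for $\gamma$, exponentially in $k$ and uniformly in $s$. These lines converge to $\xi_s(a)$ along a geodesic ray ending at $a$. The assertion about the kernel is the same statement for $g_n^{-1}$, which is the $B$-adjoint of $g_n$.

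An Anosov representation is *$\mathbb H^{p,q}$-convex cocompact* if one can choose $\eta_a\in\xi(a)\cap\Sigma_V$ so that

$$B(\eta_a,\eta_b)>0\qquad\text{for all }a\ne b.\tag{5}$$

This is equivalent to the original definition by [13, Theorem 1.11] and [14]. We call $\Lambda=\{\eta_a\mid a\in\partial\Gamma\}$ the *limit set*. By (5), its points have distinct $x$-coordinates, so $p\ge2$.

The choice in (5) is unique up to a global sign. Each $\rho(\gamma)$ therefore has a unique lift to $\mathrm O(V)$ that permutes the rays $\mathbb R_+\eta_a$. We always use these lifts, and write $\gamma z$ for $\rho(\gamma)z$ when $\rho$ is fixed.

Condition (5) can be met exactly when $B(\zeta_1,\zeta_2)B(\zeta_2,\zeta_3)B(\zeta_3,\zeta_1)>0$ for generators $\zeta_i$ of any three distinct limit lines. By (A1), this persists along a path of Anosov representations. Choose one vector $\eta^s_{a_0}$ continuously in $s$. Then (5) makes $\eta_a^s$ continuous in $(s,a)$, and the lifts $\rho_s(\gamma)$ continuous in $s$.

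For the rest of this section, $(\rho_s)$ is a path of $\mathbb H^{p,q}$-convex cocompact representations with these choices. In the situation of (A2), put $\lambda_n=|\rho_{s_n}(\gamma_n)|/2$. Then

$$\lambda_n^{-1}\rho_{s_n}(\gamma_n)\longrightarrow B(\,\cdot\,,\eta^s_b)\,\eta_a^s\tag{6}$$

as linear maps of $W$. Indeed, (A2) determines each accumulation point up to sign, and (5) determines the sign.

A cone in $W$ is called *invariant* if it is preserved by $\Gamma$ and by $\tau$. Define the compact set
$$Q_s=\{\eta_a^s+\eta_b^s\mid d(a,b)\ge d_0\}.$$
By (5), $B(c,\eta)>0$ for all $c\in Q_s$ and $\eta\in\Lambda_s$. Our first lemma provides a solid additive enlargement of the limit set.

**Lemma 3.1** *Let $U_s$ be the closed $\varepsilon$-neighbourhood of $Q_s$ in $W$, and let $C_\varepsilon(s)$ be the smallest cone containing $\rho_s(\Gamma)U_s$. For all sufficiently small $\varepsilon>0$, the cones $C_\varepsilon(s)$ are solid, additive and invariant, contain $\Lambda_s$, and depend continuously on $s$.*

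**Proof.** We claim that there is $\delta>0$ such that
$$B(c,\rho_s(\gamma)c')\ge\delta|\rho_s(\gamma)|\qquad\text{for all } s,\ \gamma\ \text{ and } c,c'\in Q_s .$$
For fixed $\gamma$, the left side has a positive minimum by (5). If the claim failed, it would therefore fail along a sequence of distinct $\gamma_n$. By (H1) and (6), a subsequence would give $B(c',\eta_b^s)B(c,\eta_a^s)=0$ for some $c,c'\in Q_s$, which is impossible.

Points of $Q_s$ have norm less than $3$. Hence
$$B(u,\rho_s(\gamma)u')\ge(\delta-6\varepsilon-\varepsilon^2)|\rho_s(\gamma)|\qquad\text{for all }u,u'\in U_s .$$
So $C_\varepsilon(s)$ is additive for small $\varepsilon$. It is clearly solid and invariant.

Take $\varepsilon$ so small that also $B(u,\eta)>0$ for all $s$, $u\in U_s$ and $\eta\in\Lambda_s$. Let
$$Y_s=\Lambda_s\cup\{\rho_s(\gamma)\cdot u\mid\gamma\in\Gamma,\ u\in U_s\}.$$
By (6), every point of $\Lambda_s$ is a limit of points $\rho_s(\gamma)\cdot u$, and the set $\{(s,z)\mid z\in Y_s\}$ is compact. In particular $\Lambda_s\subset C_\varepsilon(s)$.

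By (2), $B(c,z)\ge\varepsilon$ for $c\in Q_s$ and $z\in Y_s$. Carathéodory's theorem now shows that every $w\in C_\varepsilon(s)$ is a nonnegative combination of $\dim W$ points of $Y_s$, with coefficients at most $3|w|/\varepsilon$. This gives outer semicontinuity in $s$. Inner semicontinuity holds because each generator $\rho_s(\gamma)(\eta_a^s+\eta_b^s+e)$, with $|e|\le\varepsilon$, is continuous in $s$. $\square$

**Lemma 3.2** *Fix the representation and a point $a\in\partial\Gamma$.*

*(i) $\inf_{\gamma\in\Gamma}|\gamma\eta_a|=0$.*

*(ii) Let $C\subset W$ be an invariant cone with $Q\subset\operatorname{int}C$. If $r\in C^*$ and $B(r,\eta_a)=0$, then $r\in\mathbb R_+\eta_a$.*

**Proof.** Fix $b\ne a$ and a sequence $a_n\to a$ with $a_n\notin\{a,b\}$. By (H2), choose $\gamma_n$ so that $\gamma_na$, $\gamma_na_n$ and $\gamma_nb$ are at mutual distance at least $d_0$. The $\gamma_n$ leave every finite set.

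Pass to a subsequence along which $\gamma_n\to b'$, $\gamma_na\to a'$, and $\gamma_n^{-1}$ converges. The limit of $\gamma_n^{-1}$ is $a$, since otherwise $\gamma_na$ and $\gamma_na_n$ would both tend to $b'$. Thus $\gamma_nb\to b'$, and $\eta_{a'}+\eta_{b'}\in Q$.

Write $\gamma_n\eta_a=\mu_n\eta_{\gamma_na}$. Then
$$B(\eta_a,\eta_b)=\mu_n\lambda_n\,B(\eta_{\gamma_na},\lambda_n^{-1}\gamma_n\eta_b).$$
By (6), the last factor tends to $B(\eta_b,\eta_a)B(\eta_{a'},\eta_{b'})>0$. So $\mu_n\lambda_n$ is bounded, which proves (i).

For (ii), write $r=\alpha\eta_a+w$ with $w$ in the nondegenerate subspace $\{\eta_a,\eta_b\}^\perp$. Suppose $w\ne0$, and choose $w'$ in this subspace with $B(w,w')=1$. By (6), $|\gamma_nw'|=o(\lambda_n)$. Since $1\le|\gamma_nw|\,|\gamma_nw'|$, we get $\lambda_n|\gamma_nw|\to\infty$. Hence $\mu_n/|\gamma_nw|\to0$.

Along a subsequence, $\gamma_nr/|\gamma_nw|$ and $\gamma_nw/|\gamma_nw|$ therefore converge to the same unit vector. This vector lies in $C^*$ and is orthogonal to $\eta_{a'}+\eta_{b'}\in\operatorname{int}C$, contradicting (2). Hence $r=\alpha\eta_a$, and pairing with a point of $Q$ gives $\alpha\ge0$. $\square$

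**Definition 3.3** A compact set $Z\subset\Sigma_W$ is *admissible* for $\rho$ if it is $\Gamma$-invariant, contains $\Lambda$, and satisfies $B(z,\eta)>0$ for all $z\in Z\setminus\Lambda$ and $\eta\in\Lambda$.

A strict $\Gamma$-invariant disc containing $\Lambda$ is admissible.

**Lemma 3.4** *Let $Z_s$ be admissible for $\rho_s$, and suppose that $\{(s,z)\mid z\in Z_s\}$ is compact. Put $\mathcal Z=\{(s,z)\mid z\in Z_s\setminus\Lambda_s\}$.*

*(i) If $(s_n,z_n)\to(s,z)$ in $\mathcal Z$ and $\gamma_n\to a$, then $\rho_{s_n}(\gamma_n)\cdot z_n\to\eta^s_a$ and $|\rho_{s_n}(\gamma_n)z_n|\to\infty$.*

*(ii) The action of $\Gamma$ on $\mathcal Z$ is properly discontinuous and cocompact.*

**Proof.** For (i) we may assume that $\gamma_n^{-1}\to b$. The assertion then follows from (6), because $B(z,\eta^s_b)>0$. Proper discontinuity follows from (i) and (H1).

The set
$$\Delta=\{(s,z)\mid z\in Z_s,\ |\rho_s(\gamma)z|\ge|z|\ \text{ for all }\gamma\in\Gamma\}$$
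is compact, and it lies in $\mathcal Z$ by Lemma 3.2(i). For $(s,z)\in\mathcal Z$, part (i) shows that $|\rho_s(\gamma)z|$ attains its minimum at some $\gamma_0$. Then $(s,\rho_s(\gamma_0)\cdot z)\in\Delta$. $\square$

## 4 Operations with cones

No group is involved in this section, and its results hold in both $V$ and $W$.

**Definition 4.1** Let $C$, $C'$ and $R$ be cones, and let $\theta\in[0,1]$. The *combination of $C$ and $C'$ relative to $R$* is
$$[C,C']^\theta_R=\{(1-\theta)c+\theta r\mid c\in C,\ r\in C',\ c-r\in R\}.$$
For $\theta=1/2$ this is the *relative sum*
$$C\oplus_RC'=\{c+r\mid c\in C,\ r\in C',\ c-r\in R\}.$$

These sets are convex and stable under nonnegative multiples. The construction commutes with every isometry of $B$, applied to all three cones.

**Remark 4.2** In the coordinates of Section 2.1, take $R=\{\alpha=0,\ x=0\}$ and $0<\theta<1$. The section $\alpha=1$ of $[C(E),C(E')]_R^\theta$ is then the image under $\iota$ of the graph of $((1-\theta)\odot E)\oplus(\theta\odot E')$. This is the convex combination studied in [9].

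For the same $R$, the sum $C\oplus_RC^*$ corresponds to the autoconjugate function of Penot and Zălinescu [22]. The kernel average of Bauschke and Wang [4], used in [11], controls $c-r$ by a fixed auxiliary function instead. We borrow from these works the idea of averaging an object with its dual, and from Asplund [2] the idea of iterating an average. To preserve symmetries, we build $R$ from $C$ itself.

The basic identity is

$$B(c+r,c'+r')=B(c-r,c'-r')+2B(c,r')+2B(c',r).\tag{7}$$

It shows that $C\oplus_RC^*$ is additive whenever $R$ is.

**Proposition 4.3** *For a solid additive cone $C$, put*
$$\Phi(C)=C\oplus_CC^*,\qquad \mathcal K(C)=\overline{\bigcup_{n\ge0}\Phi^n(C)} .$$

*(i) $\mathcal K(C)$ is a self-dual cone containing $C$. It equals $C$ if $C$ is self-dual.*

*(ii) $\mathcal K(gC)=g\mathcal K(C)$ for every isometry $g$ of $B$.*

*(iii) The sphere $S(\mathcal K(C))$ depends continuously on the solid additive cone $C$.*

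**Proof.** The set $\Phi(C)$ is additive by (7), and taking $r=0$ shows that it contains $C$. We check that it is closed and depends continuously on $C$.

Let $C_j\to C$, and suppose that $c_j+r_j\to w$ with $c_j\in C_j$, $r_j\in C_j^*$ and $c_j-r_j\in C_j$. If $(c_j)$ were unbounded, normalizing would give a nonzero vector in
$$C\cap(-C^*)\subset C^*\cap(-C^*)=\{0\}.$$
So a subsequence of $(c_j,r_j)$ converges, and $w\in\Phi(C)$. This proves outer semicontinuity and, for a constant sequence, closedness.

Conversely, let $c+r\in\Phi(C)$. After adding an arbitrarily small interior point of $C$ to $c$, we may assume that $c-r\in\operatorname{int}C$. Choose $c_j\in C_j$ and $r_j\in C_j^*$ converging to $c$ and $r$. Then $c_j-r_j\in C_j$ for large $j$. Thus $\Phi(C_j)\to\Phi(C)$.

The cones $\Phi^n(C)$ are additive and increasing, so $\mathcal K(C)$ is an additive cone. Let $r\in\mathcal K(C)^*$. Since $C$ is solid, there is $e\in C$ with $r+e\in C$. We claim that
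$$r+2^{-n}e\in\Phi^n(C)\qquad\text{for all }n\ge0 .$$
Suppose that $c=r+2^{-n}e$ lies in $\Phi^n(C)$. Then $r\in\Phi^n(C)^*$ and $c-r\in\Phi^n(C)$, so $(c+r)/2\in\Phi^{n+1}(C)$. This proves the claim. Hence $r\in\mathcal K(C)$, and $\mathcal K(C)$ is self-dual. The inclusions $C\subset\mathcal K(C)\subset C^*$ give the rest of (i). Part (ii) is immediate.

For (iii), let $C_j\to C$, and let $z$ be an accumulation point of a sequence $z_j\in S(\mathcal K(C_j))$. Every $w\in\Phi^n(C)$ is a limit of points of $\Phi^n(C_j)$, so $B(z,w)\ge0$. Hence $z\in\mathcal K(C)^*=\mathcal K(C)$, and $z\in S(\mathcal K(C))$. By compactness, the maps defining these spheres converge uniformly. $\square$

The next result replaces the convexity property of [9].

**Proposition 4.4** *Let $C\subset K$ be solid additive cones. Then $K_\theta=[C,K]^\theta_K$ is a continuous path of cones satisfying $C=K_0\subset K_\theta\subset K_1=K$.*

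**Proof.** Taking $r=c$ gives $C\subset K_\theta$. The inclusions $K_\theta\subset K$ and $K_0\subset C$ are clear. Given $r\in K$, a large multiple $c$ of an interior point of $C$ satisfies $c-r\in K$. So $K_1=K$.

The set $K_\theta$ is the image of a fixed set under a linear map that is continuous in $\theta$. This gives inner semicontinuity. Outer semicontinuity at $\theta=1$ is trivial.

Suppose that $\theta_j\to\theta<1$ and that the points $r_j+(1-\theta_j)(c_j-r_j)$ of $K_{\theta_j}$ converge. Both summands lie in $K$, which contains no line, so both are bounded. A subsequence of $(c_j,r_j)$ therefore converges, and the limit of the points lies in $K_\theta$. This also proves closedness. $\square$

The sphere given by Proposition 4.3 need not be strict. One more relative sum corrects this.

**Definition 4.5** A solid additive cone $C$ is *round* if each nonzero $c\in C$ is orthogonal to at most one ray of $C^*$, and each nonzero $r\in C^*$ is orthogonal to at most one ray of $C$.

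**Proposition 4.6** *Let $K$ be self-dual and let $C\subset K$ be round. Then $K'=C\oplus_KC^*$ is a self-dual cone containing $C$, and the sphere $S(K')$ is strict.*

**Proof.** The set $K'$ contains $C$ and is additive by (7). Suppose that $B(w,\cdot)\ge0$ on $K'$. The constraint $c-r\in K$ on $C\times C^*$ satisfies Slater's condition, as we see by taking $c\in\operatorname{int}C$ and $r=0$. So there is a Lagrange multiplier $k\in K^*=K$ such that
$$B(w,c+r)-B(k,c-r)\ge0\qquad\text{for all }(c,r)\in C\times C^*.$$
Hence $w-k\in C^*$ and $w+k\in C$. The vectors $c=(w+k)/2$ and $r=(w-k)/2$ have sum $w$ and difference $k$, so $w\in K'$. Thus $K'$ equals its dual, and in particular is closed.

Now let $w=c+r$ and $w'=c'+r'$ be nonzero null vectors of $K'$, decomposed as in Definition 4.1, with $B(w,w')=0$. We must show that they span the same ray. All terms on the right of (7) are nonnegative. Applying (7) to $(w,w)$, $(w',w')$ and $(w,w')$ gives
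$$B(c,r)=B(c',r')=B(c,r')=B(c',r)=0 .$$
If $c=0$, then $r\in C^*\cap(-K)=\{0\}$, because $K\subset C^*$. So $c\ne0$, and likewise $c'\ne0$.

Suppose first that $c$ is null. Since $c\in C\cap C^*$, roundness gives $r\in\mathbb R_+c$. Thus $w$ is a positive multiple of $c$, and $B(c,c')=B(c,r')=0$. Roundness gives $c',r'\in\mathbb R_+c$, as required. The case where $c'$ is null is symmetric.

In the remaining case, $B(r,r)=-B(c,c)<0$, so $r\ne0$. Roundness gives $c'=\alpha c$ and $r'=\beta r$ with $\alpha>0$ and $\beta\ge0$. Then
$$0=B(w,w')=(\alpha-\beta)B(c,c),$$
so $w'=\alpha w$. $\square$

## 5 Existence of the invariant disc

Fix an $\mathbb H^{p,q}$-convex cocompact representation $\rho$. To apply Proposition 4.6 we need an invariant round cone. Smoothing results of this kind appear in [13, 14]. We give a direct construction of the one we need.

**Lemma 5.1** *Let $K\subset W$ be an invariant self-dual cone with $\Lambda\subset K$ and $Q\subset\operatorname{int}K$. Then there is an invariant round cone $C$ with $\Lambda\subset C\subset K$.*

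**Proof.** By Lemma 3.2(ii), the set $K\cap\Sigma_W$ is admissible, and no nonzero vector of $K^*$ is orthogonal to two distinct points of $\Lambda$.

Fix $c_0\in Q$, and let $A_0$ be the set of nonnegative combinations of points of $\Lambda$. This set is closed, because $B(c_0,\cdot)>0$ on the compact set $\Lambda$. By the previous paragraph,

$$A_0\setminus\mathbb R_+\Lambda\subset\operatorname{int}K .\tag{8}$$

On the other hand, $\mathbb R_+\Lambda\subset\partial K$ by (2).

By Lemma 3.4, there is a compact subset $F$ of $(\partial K\cap\Sigma_W)\setminus\Lambda$ that meets every orbit in this set. By (8), $F$ is disjoint from $A_0$. For small $\delta$, the cones generated by the closed $\delta$-neighbourhoods of $\Lambda$ decrease to $A_0$ as $\delta\to0$, by Carathéodory's theorem. Choose one of them, $A$, disjoint from $F$. It is $\tau$-invariant.

For $z\in K\setminus\{0\}$ define
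$$\chi(z)=\frac{\operatorname{dist}(z,A)^2}{B(c_0,z)},\qquad \psi(z)=\sum_{\gamma\in\Gamma}\chi(\gamma z),$$
and put $\psi(0)=0$. The function $\chi$ is convex, of class $C^1$ and positively homogeneous of degree one. By Lemma 3.4(i), the sum is locally finite on $K\setminus\mathbb R_+\Lambda$.

Consequently, $\psi$ is invariant, convex, homogeneous and lower semicontinuous on $K$, and of class $C^1$ on $\operatorname{int}K$. It vanishes on $A_0$. By the choice of $F$ and $A$, it is positive on $\partial K\setminus\mathbb R_+\Lambda$.

Next let $\ell=\dim W$, and for $z\in\operatorname{int}K$ put
$$\varphi(z)=\int_Ke^{-B(z,w)}\,dw,\qquad \omega(z)=\varphi(z)^{-1/\ell}.$$
The Koszul–Vinberg function $\varphi$ is smooth, strictly convex and homogeneous of degree $-\ell$, and it tends to infinity at $\partial K$ [15, Section I.3]. It is invariant, because isometries of $B$ preserve volume.

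Hence $\omega$ is invariant, homogeneous of degree one, and extends continuously by zero to $\partial K$. If $z\neq z'$ and $\omega(z)=\omega(z')=1$, then $\omega>1$ on the open segment between them. By homogeneity, $\omega$ is concave, and strictly concave on every segment of $\operatorname{int}K$ that is not contained in a ray.

Define
$$C=\{z\in K\mid\psi(z)\le\omega(z)\}.$$
This is an invariant additive cone with $Q\subset\operatorname{int}C$ and $C\cap\partial K=\mathbb R_+\Lambda$. It remains to check that it is round.

At a point of $\Lambda$, the cone $C$ has only one supporting hyperplane, by Lemma 3.2(ii). At a point of $\partial C\cap\operatorname{int}K$, the concave $C^1$ function $\omega-\psi$ vanishes. Its differential there is nonzero, because it is positive on $Q$. So the supporting hyperplane is again unique. This is the first condition of Definition 4.5.

Finally, let $c,c'\in C$ be linearly independent. The open segment between them lies in $\operatorname{int}K$: either one endpoint does, or (8) applies. On this segment $\omega-\psi$ is nonnegative and strictly concave, hence positive. So $c+c'\in\operatorname{int}C$, and no nonzero $r\in C^*$ is orthogonal to both $c$ and $c'$. $\square$

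**Theorem 5.2** *Let $\Gamma$ be a non-elementary hyperbolic group, and let $\rho:\Gamma\to\mathrm{PO}(p,q+1)$ be $\mathbb H^{p,q}$-convex cocompact with limit set $\Lambda$.*

*(a) There is a strict $\Gamma$-invariant disc whose boundary contains $\Lambda$. In particular, admissible discs exist.*

*(b) For every admissible disc $D$, the action of $\Gamma$ on $D\setminus\Lambda$ is properly discontinuous and cocompact.*

*(c) If $\Gamma$ is torsion-free and $D$ is an admissible disc, then $N_\rho=(D\setminus\Lambda)/\Gamma$ is a compact aspherical topological $p$-manifold. Its fundamental group is $\Gamma$, and its boundary, possibly empty, is $(\partial D\setminus\Lambda)/\Gamma$.*

**Proof.** Take $C_\varepsilon$ from Lemma 3.1. By Proposition 4.3, the cone $K=\mathcal K(C_\varepsilon)$ is invariant and self-dual. Lemma 5.1 gives an invariant round cone $C$ with $\Lambda\subset C\subset K$.

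By Proposition 4.6, $S(C\oplus_KC^*)$ is a strict sphere in $W$. It contains $\Lambda$ and is preserved by $\Gamma$ and $\tau$. The disc corresponding to it under (4) proves (a). Part (b) is Lemma 3.4.

For (c), the projection $(x,y)\mapsto x$ identifies $D\setminus\Lambda$ with a closed ball minus a closed subset of its boundary. This is a convex set and a manifold with boundary. The stabilizers are finite by (b), so they are trivial. Hence $D\setminus\Lambda$ is the universal cover of $N_\rho$, and it is contractible. $\square$

**Remark 5.3** Let $p=q+1=n+1$, and let $D$ be as in (a). Choose the coordinates of Section 2.1 so that one point of $\Lambda$ lies on the ray of $(0,0,0,1)$. By strictness, every other point of $\partial D$ lies on the ray of some $\iota(x,v,0)$.

The points of $\Lambda$ then define a monotone operator $T$ on $\mathbb R^n$, and those of $\partial D$ define a strictly monotone extension of $T$. This extension is maximal monotone. Indeed, a null point of $\Sigma_V$ that pairs nonnegatively with $\partial D$ must equal the point of $\partial D$ with the same projection to $\mathbb S^{p-1}$. So (a) gives a strictly monotone maximal extension which, completed by its point at infinity, keeps all the symmetries $\rho(\Gamma)$.

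## 6 Uniqueness and stability

A continuous map $f:M\to[0,1]$ is a *topological submersion* if every point of $M$ has a neighbourhood that is homeomorphic, over $[0,1]$, to a product $I\times U$, where $I$ is open in $[0,1]$ and $U$ is open in a fibre.

We use the topological version of Ehresmann's theorem. It states that such an $f$ is a locally trivial bundle if $M$ is compact and metrizable and the fibres are manifolds, possibly with boundary. See [25, Section 6] and [20, Essay II, §1].

**Theorem 6.1** *Let $\Gamma$ be a torsion-free non-elementary hyperbolic group. Let $(\rho_s)_{s\in[0,1]}$ be a continuous path of Anosov representations into $\mathrm{PO}(p,q+1)$, with $\rho_0$ $\mathbb H^{p,q}$-convex cocompact. Let $D_0$ and $D_1$ be admissible discs for $\rho_0$ and $\rho_1$. Then there is a homeomorphism $h:D_0\to D_1$ such that $h(\Lambda_0)=\Lambda_1$ and*
$$h(\rho_0(\gamma)\cdot z)=\rho_1(\gamma)\cdot h(z)\qquad\text{for all }\gamma\in\Gamma,\ z\in D_0 .$$
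*In particular, the homeomorphism type of $N_\rho$ does not depend on the disc and is constant along the path.*

**Proof.** As noted in Section 3, every $\rho_s$ is $\mathbb H^{p,q}$-convex cocompact. Replacing $D_1$ by $-D_1$ if necessary, we may assume that the limit sets $\Lambda_s$ are chosen continuously.

We first join $D_0$ to $D_1$ through admissible discs. If $C$ is an invariant additive cone containing $C_\varepsilon(s)$, let $D[C]$ be the disc corresponding to $S(\mathcal K(C))$. It is admissible by Lemma 3.2(ii), and it depends continuously on $C$ by Proposition 4.3.

For $i=0,1$, we have $B>0$ on the compact set $\widehat D_i\times Q_i$. Take $\varepsilon$ as in Lemma 3.1, and so small that $B\ge0$ on $\widehat D_i\times U_i$. By invariance, $\widehat D_i\cup C_\varepsilon(i)$ then generates an invariant solid additive cone. Let $K^i$ be its image under $\mathcal K$. By Lemma 2.3, $D[K^i]=D_i$.

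Proposition 4.4 joins $K^i$ to $C_\varepsilon(i)$ through invariant additive cones containing $C_\varepsilon(i)$, with the representation held fixed. Lemma 3.1 joins $C_\varepsilon(0)$ to $C_\varepsilon(1)$ as the representation varies. Concatenate these three paths and apply $D[\,\cdot\,]$. After reparametrizing, we obtain a continuous family $(D_s)$ from $D_0$ to $D_1$, with $D_s$ admissible for $\rho_s$.

Now let $\mathcal Z=\{(s,z)\mid z\in D_s\setminus\Lambda_s\}$. The projection $(s,(x,y))\mapsto(s,x)$ identifies $\mathcal Z$ with an open subset of the product of $[0,1]$ and the closed unit ball. By Lemma 3.4, $\Gamma$ acts on $\mathcal Z$ properly discontinuously and cocompactly. The action is free because $\Gamma$ is torsion-free.

Hence $\mathcal Z/\Gamma\to[0,1]$ is a topological submersion with compact total space. It is therefore a bundle, and a trivial one. Lift a trivialization that is the identity over $s=0$ to the covering $\mathcal Z$. At $s=1$ this gives an equivariant homeomorphism
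$$h:D_0\setminus\Lambda_0\to D_1\setminus\Lambda_1 .$$

Extend $h$ by $h(\eta^0_a)=\eta^1_a$. The extension is an equivariant bijection, and its restriction to $\Lambda_0$ is continuous. Suppose that points $z_n\in D_0\setminus\Lambda_0$ converge to $\eta_a^0$. Write $z_n=\rho_0(\gamma_n)\cdot w_n$, with $w_n$ in a fixed compact subset of $D_0\setminus\Lambda_0$. The $\gamma_n$ leave every finite set.

Consider any subsequence along which $w_n$ converges and $\gamma_n\to a'$. Lemma 3.4(i) gives $a'=a$. Applied to $D_1$, it then gives
$$h(z_n)=\rho_1(\gamma_n)\cdot h(w_n)\to\eta_a^1 .$$
So $h$ is a continuous bijection between compact metric spaces, and hence a homeomorphism. $\square$

## 7 Applications

In this section $\Gamma$ is torsion-free, non-elementary and hyperbolic.

For an Anosov representation $\rho$, let $\Omega_\rho$ be the set of maximal isotropic subspaces of $V$ that contain no limit line. Guichard and Wienhard [19] proved that $\Gamma$ acts properly discontinuously and cocompactly on $\Omega_\rho$. The topology of the quotient was described in [12] and [24, Corollary 1.4] when $\Lambda$ is a $(p-1)$-sphere. Fibration theorems for deformations of uniform lattices of rank one are proved in [1]. The argument below follows the idea of [12, 24], and it is here that strictness is needed.

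Write $\mathrm{St}(k,m)$ for the Stiefel manifold of orthonormal $k$-frames in $\mathbb R^m$. For $k\le m$, it is also the space of maximal isotropic subspaces for a form of signature $(k,m)$ or $(m,k)$.

**Theorem 7.1** *Let $\rho$ be $\mathbb H^{p,q}$-convex cocompact.*

*(a) If $q<p$, then $\Omega_\rho/\Gamma$ is a topological fibre bundle over $\partial N_\rho$ with fibre $\mathrm{St}(q,p-1)$.*

*(b) If $q\ge p$, there is a continuous surjection $\Omega_\rho/\Gamma\to N_\rho$. It is a bundle with fibre $\mathrm{St}(p,q)$ over the interior of $N_\rho$, and a bundle with fibre $\mathrm{St}(p-1,q)$ over $\partial N_\rho$.*

**Proof.** Let $D=\{(x,u(x))\}$ be the strict disc of Theorem 5.2(a). For a maximal isotropic subspace $L$, put $P_L=L$ if $q<p$, and $P_L=L^\perp$ if $q\ge p$. In both cases
$$P_L=\{(Ay,y)\mid y\in\mathbb R^{q+1}\}$$
for a linear map $A$ with $|A|\le1$, and the null vectors of $P_L$ are exactly those of $L$.

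Brouwer's theorem, applied to $x\mapsto Au(x)$, shows that $P_L$ meets $D$. The form $B$ is positive semidefinite on $P_L$. So the Cauchy–Schwarz inequality and the strict form of (3) show that the intersection is a single point $f(L)$. The map $f$ is equivariant. It has closed graph and compact target, so it is continuous. Moreover, $f^{-1}(D\setminus\Lambda)=\Omega_\rho$.

For $z\in\partial D$, the fibre $f^{-1}(z)$ consists of the $L$ containing $z$. These correspond to the maximal isotropic subspaces of $z^\perp/\mathbb Rz$, which has $p-1$ negative and $q$ positive directions.

For $z\in D\setminus\partial D$, the fibre is empty if $q<p$. If $q\ge p$, it consists of the maximal isotropic subspaces of $z^\perp$, which has $p$ negative and $q$ positive directions.

The null points and the non-null points of $\Sigma_V$ form two orbits of $\mathrm O(V)$. Over each orbit, the incidence set $\{(z,L)\mid z\in P_L\}$ is a homogeneous fibre bundle. The map $L\mapsto(f(L),L)$ identifies $f$, over $\partial D$ and over $D\setminus\partial D$, with restrictions of these bundles. Since $\Gamma$ acts freely and properly on $D\setminus\Lambda$, the bundles descend to the quotient. $\square$

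For the next corollary we use two results of Seppi, Smith and Toulisse. First, consider an embedded $(p-1)$-sphere of null lines such that $-B$ has signature $(2,1)$ on the span of any three distinct lines. It is the asymptotic boundary of a unique complete maximal spacelike $p$-submanifold of $\mathbb H^{p,q}$ [24, Theorem A]. Second, a lift of such a submanifold to $\Sigma_V$ is the graph of a smooth map from the open hemisphere $\{(x,\sqrt{1-|x|^2})\mid |x|<1\}$ to $\mathbb S^q$, whose differential has norm less than one [24, Section 3].

**Corollary 7.2** *Every $\mathbb H^{p,q}$-convex cocompact representation $\rho$ of $\Gamma$ preserves a complete maximal spacelike $p$-submanifold $M\subset\mathbb H^{p,q}$ on which $\Gamma$ acts freely and properly discontinuously, with $M/\Gamma$ homeomorphic to the interior of $N_\rho$.*

**Proof.** Let $D$ be as in Theorem 5.2(a). By strictness, $\partial D$ is disjoint from $-\partial D$, so it embeds in projective space. The Gram matrix of three distinct points of $\partial D$ has zero trace and positive determinant, which gives the required signature. Let $M$ be the maximal submanifold with this boundary. It is invariant by uniqueness.

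The closure of a lift of $M$ is a disc $D'$ whose boundary lies in $\partial D\cup(-\partial D)$. This boundary is connected, so we may choose the lift with $\partial D'=\partial D$. This lift is invariant.

The bound on the differential makes (3) strict for distinct points of $D'$ when one of them is interior. So $D'$ is strict, hence admissible. Now apply Theorems 5.2 and 6.1. $\square$

The sign condition (5) can be dropped if we ask only about the abstract group. The reduction to one-ended factors is the one used by Canary and Tsouvalas [10, Section 4].

**Corollary 7.3** *If $\Gamma$ has an Anosov representation into $\mathrm{PO}(p,p')$, where $p\ge p'$, then $\Gamma$ is the fundamental group of a compact aspherical topological $p$-manifold, possibly with boundary.*

**Proof.** There are infinitely many limit lines, so $p\ge2$. By the theorems of Grushko and Stallings, $\Gamma$ is a free product of finitely many infinite cyclic groups and one-ended groups $\Gamma_i$. Each $\Gamma_i$ is quasiconvex, so the restriction of the representation to it is Anosov, with connected limit set.

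By [13, Proposition 1.10], a closed connected set of pairwise non-orthogonal null lines satisfies (5) either for $B$ or for $-B$. Theorem 5.2 therefore gives a compact aspherical manifold $N_i$, of dimension $p$ or $p'$, with fundamental group $\Gamma_i$. If $\Gamma=\Gamma_i$, we multiply $N_i$ by a closed ball of the appropriate dimension and are done.

Otherwise there is a point $a\in\partial\Gamma\setminus\partial\Gamma_i$. We claim that $\partial N_i\neq\emptyset$. If not, the limit set of $\Gamma_i$ is a whole sphere $S$, for the appropriate sign of $B$. Since $S$ is connected, (A1) gives $\zeta\in\xi(a)\cap\Sigma_V$ with $B(\zeta,\cdot)>0$ on $S$. But the point of $S$ with the same $x$-coordinate as $\zeta$ pairs nonpositively with $\zeta$. This proves the claim.

Multiply each $N_i$ by a closed ball to reach dimension $p$, and take the product of a circle and a closed $(p-1)$-ball for each cyclic factor. A boundary connected sum of these manifolds is homotopy equivalent to their wedge. It is therefore aspherical, with fundamental group $\Gamma$. $\square$

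Finally, embed $\mathrm{PO}(p,1)$ in $\mathrm{PO}(p,q+1)$ as the group of isometries of $\mathbb R^p\times\mathbb Re_1$ that preserve the half-cone $y_1\ge|x|$, acting trivially on the orthogonal complement.

**Corollary 7.4** *Let $\rho_0,\rho_1:\Gamma\to\mathrm{PO}(p,1)$ be convex cocompact. Suppose that, for some $q$, they are joined by a path of Anosov representations into $\mathrm{PO}(p,q+1)$. Then their actions on the closed ball $\mathbb H^p\cup\partial\mathbb H^p$ are topologically conjugate, and their Kleinian manifolds are homeomorphic.*

**Proof.** The set $\{(x,e_1)\mid |x|\le1\}$ is the projective model of the closed ball. It is a strict disc, invariant under both representations, and it contains both limit sets. Apply Theorem 6.1. $\square$

For example, Gromov, Lawson and Thurston [16] constructed convex cocompact surface groups in $\mathrm{PO}(4,1)$ whose quotients of $\mathbb H^4$ are plane bundles with nonzero Euler number. By Corollary 7.4, they cannot be deformed to Fuchsian groups through Anosov representations into $\mathrm{PO}(4,q+1)$, however large $q$ is.

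## References

[1] D. Alessandrini, S. Maloni, N. Tholozan and A. Wienhard. Fiber bundles associated with Anosov representations. Preprint, 2023.

[2] E. Asplund. Averaged norms. *Israel J. Math.* 5 (1967).

[3] T. Barbot. Causal properties of AdS-isometry groups I: causal actions and limit sets. *Adv. Theor. Math. Phys.* 12 (2008).

[4] H. H. Bauschke and X. Wang. The kernel average for two convex functions and its application to the extension and representation of monotone operators. *Trans. Amer. Math. Soc.* 361 (2009).

[5] J. Beyrer and F. Kassel. $\mathbb H^{p,q}$-convex cocompactness and higher higher Teichmüller spaces. Preprint, 2023.

[6] J. Bochi, R. Potrie and A. Sambarino. Anosov representations and dominated splittings. *J. Eur. Math. Soc.* 21 (2019).

[7] B. H. Bowditch. Convergence groups and configuration spaces. In *Geometric Group Theory Down Under*, de Gruyter, 1999.

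[8] R. S. Burachik and B. F. Svaiter. Maximal monotonicity, conjugation and the duality product. *Proc. Amer. Math. Soc.* 131 (2003).

[9] R. S. Burachik and B. F. Svaiter. Operating enlargements of monotone operators: new connections with convex functions. *Pacific J. Optim.* 2 (2006).

[10] R. Canary and K. Tsouvalas. Topological restrictions on Anosov representations. *J. Topol.* 13 (2020).

[11] G. Cavagnari, G. Savaré and G. E. Sodini. Extension of monotone operators and Lipschitz maps invariant for a group of isometries. arXiv:2305.04678.

[12] B. Collier, N. Tholozan and J. Toulisse. The geometry of maximal representations of surface groups into $\mathrm{SO}_0(2,n)$. *Duke Math. J.* 168 (2019).

[13] J. Danciger, F. Guéritaud and F. Kassel. Convex cocompactness in pseudo-Riemannian hyperbolic spaces. *Geom. Dedicata* 192 (2018).

[14] J. Danciger, F. Guéritaud and F. Kassel. Convex cocompact actions in real projective geometry. *Ann. Sci. Éc. Norm. Supér.* 57 (2024).

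[15] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[16] M. Gromov, H. B. Lawson and W. Thurston. Hyperbolic 4-manifolds and conformally flat 3-manifolds. *Publ. Math. IHÉS* 68 (1988).

[17] F. Guéritaud, O. Guichard, F. Kassel and A. Wienhard. Anosov representations and proper actions. *Geom. Topol.* 21 (2017).

[18] F. Guéritaud and F. Kassel. Maximally stretched laminations on geometrically finite hyperbolic manifolds. *Geom. Topol.* 21 (2017).

[19] O. Guichard and A. Wienhard. Anosov representations: domains of discontinuity and applications. *Invent. Math.* 190 (2012).

[20] R. C. Kirby and L. C. Siebenmann. *Foundational Essays on Topological Manifolds, Smoothings, and Triangulations*. Princeton University Press, 1977.

[21] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29 (1962).

[22] J.-P. Penot and C. Zălinescu. Some problems about the representation of monotone operators by convex functions. *ANZIAM J.* 47 (2005).

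[23] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[24] A. Seppi, G. Smith and J. Toulisse. On complete maximal submanifolds in pseudo-hyperbolic space. arXiv:2305.15103.

[25] L. C. Siebenmann. Deformation of homeomorphisms on stratified sets. *Comment. Math. Helv.* 47 (1972).

[26] B. F. Svaiter. A family of enlargements of maximal monotone operators. *Set-Valued Anal.* 8 (2000).
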